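# How Many Samples Does q-Memorization Hard Thresholding Need? Nearly Tight Bounds for Random Sign Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2020) proved that hard thresholding with q-memorization, a framework covering SVRG and SAGA, converges geometrically from every initial point up to an inherent error. We determine how far such a guarantee can be improved when each iteration uses one sample and the step size is constant. Our model is $k$-sparse linear regression with $l$ samples, $n$ features, and random signs as design and noise, where $k\le\sqrt n$ is large and $l\gtrsim k\log n$. The thresholding level is of the order of the true sparsity. We show that the method behaves as if it had only $l_{\rm eff}=\max\{l/k^2,\,q/k\}$ samples. **1)** A geometric mean-square guarantee from every initial point requires $l=\Omega(k^3\log n)$ or $q=\Omega(k^2\log n)$, for every step size. Full-gradient hard thresholding needs only $O(k\log n)$ samples. **2)** At noise level $\sigma$, the inherent error of any such guarantee is $\Omega(\sigma^2k\log n/l_{\rm eff})$. For $q\le l/k$ this is a factor $k^2$ above the full-gradient bound. **3)** The serial algorithm attains both bounds, up to constants if $q\ge l/k$ and up to a factor $\log^6(nl)$ otherwise. The lower bounds also hold for the asynchronous algorithm. They do not concern a particular initial point such as zero.

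**Keywords:** q-memorization, hard thresholding, variance reduction, sample complexity, lower bounds

## 1. Introduction

Hard thresholding fits a sparse model by taking a gradient step and keeping the $k$ largest coordinates. Variance reduction replaces the full gradient by a cheap estimate. For convex problems this changes the running time but not the solution. Under a cardinality constraint the set of fixed points depends on the step size, so the estimate can also change the solution. This paper measures that effect.

**Variance-Reduced Hard Thresholding.** Nguyen et al. (2017) introduced stochastic hard thresholding, and Li et al. (2016) and Shen and Li (2018) combined it with SVRG. Gu et al. (2020) treated the whole q-memorization family of Hofmann et al. (2015), in which each of the $l$ stored gradients is refreshed with probability $q/l$ per iteration. They called the asynchronous algorithm AsySGHT-qM and its serial version SGHT-qM.

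These analyses use a restricted smoothness constant $\rho_s^+$ of the individual losses and a restricted convexity constant $\rho_s^-$ of their average. Here $s>2k$, and $k^*$ will denote the true sparsity. For the squared loss of one sample with $\pm1$ features, $\rho_s^+\ge s$ and $\rho_s^-\le1$. The condition $k\ge C(\rho_s^+/\rho_s^-)^2k^*$ of Li et al. (2016) then fails for all large $k$, and their statistical corollary assumes large mini-batches. Theorem 3 and Corollary 6 of Gu et al. (2020) require both $\gamma\le1/(24\rho_s^+)$ and $(1+2/k)(1-\gamma\rho_s^-/2)<1$ of the step size $\gamma$, which is impossible here. These theorems therefore leave open whether a better analysis would give the usual statistical guarantees with one sample per iteration. We show that it cannot.

**Fixed Points and Step Sizes.** Beck and Eldar (2013) studied the fixed points of full-gradient hard thresholding, and Liu and Foygel Barber (2020) used such points for worst-case lower bounds. The closest work to ours is that of Cartis and Thompson (2015). For the full-gradient method on Gaussian designs, they give sufficient conditions of two kinds: a large step excludes wrong fixed points, and a small step ensures convergence. We prove necessary conditions of both kinds for q-memorization, together with nearly matching sufficient ones. Jeong and Needell (2023) obtain near-optimal sample sizes for a different single-sample method, which thresholds once per pass. Table 1 summarizes the situation.

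**Table 1:** Convergence from every initial point on the model of Section 2, with $k\asymp k^*$ and $\Lambda=\log(nl)$.

| Reference | Gradient | Result |
|---|---|---|
| Blumensath and Davies (2009) | full | $l\gtrsim k\log n$ suffices |
| Li et al. (2016) | SVRG, large batches | full-gradient error rate |
| Gu et al. (2020) | q-memorization, one sample | hypotheses cannot hold |
| Theorem 2 | q-memorization, one sample | $l\gtrsim k^3\log n$ or $q\gtrsim k^2\log n$ is necessary |
| Theorem 5 (serial) | q-memorization, one sample | $l\gtrsim k^3\Lambda^6\log n$ or $q\gtrsim k^2\log n$ suffices |

### 1.1 Contributions

All results are for the random sign model and a constant step size.

1. We prove that a guarantee from every initial point forces
$$\sqrt{k^*\log n/l}\ \lesssim\ \gamma\ \lesssim\ \max\big\{1/k^*,\ \sqrt{q/(lk^*)}\big\}.$$
Below this window the algorithm has wrong absorbing points. Above it, the true signal is unstable in mean square. The bound holds for every refresh law in Assumption 2, and thresholding at a level $k>k^*$ allowed by Assumption 1 does not remove it.
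2. We prove that the inherent error is at least of order $\sigma^2k^*\log n/(l\gamma^2)$.
3. We prove convergence of the serial algorithm, with error of order $\sigma^2k\log n/(l\gamma^2)$, in the corresponding window for $k$. The term $1/k$ of that window loses a factor $\Lambda^3$. To our knowledge this is the first such guarantee for single-sample variance-reduced hard thresholding, and it allows $k=k^*$. It rests on a nonconvex potential under which support changes cost only second-order terms.

### 1.2 Outline

Section 2 fixes the model and the algorithm. Sections 3 and 4 state the lower and upper bounds. Section 5 contains the proofs, and Section 6 concludes.

### 1.3 Notations

- $\mathcal H_k$ keeps the $k$ entries of largest magnitude, with ties going to the smaller index.
- $z_S$ is $z$ with the entries outside $S$ set to zero, and $\|z\|_{(s)}=\max_{|S|\le s}\|z_S\|$.
- $\mathbf 1_S$ is the indicator vector of $S$, and $[k]=\{1,\dots,k\}$.
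- $[y,y']$ is the segment between two reals, in either order.
- $p=q/l$ and $\Lambda=\log(nl)$.
- $c,C>0$ are absolute constants that may change between occurrences.

## 2. q-Memorization Hard Thresholding for Sparse Regression

### 2.1 Regression Model

Let $A\in\{\pm1\}^{l\times n}$ have rows $a_i$ and columns $A_j$, and let $\varepsilon\in\{\pm1\}^l$. All entries are independent uniform signs. For a $k^*$-sparse signal $x^*$ and a noise level $\sigma\ge0$, put
$$y=Ax^*+\sigma\varepsilon,\qquad f_i(x)=\tfrac12(\langle a_i,x\rangle-y_i)^2,\qquad F=\frac1l\sum_{i=1}^lf_i .$$

**Assumption 1** *For a sufficiently large absolute constant $C_*$, we have $C_*\le k^*\le k\le\sqrt n$, $l\ge C_*k\log n$ and $1\le q\le l$.*

### 2.2 SGHT-qM

The algorithm starts from a $k$-sparse $x^0$ with $\alpha_i^0=\nabla f_i(x^0)$. With a constant step size $\gamma>0$, it iterates
$$v^t=\nabla f_{i_t}(x^t)-\alpha^t_{i_t}+\frac1l\sum_i\alpha_i^t,\qquad z^t=x^t-\gamma v^t,\qquad x^{t+1}=\mathcal H_k(z^t).$$
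It sets $\alpha_i^{t+1}=\nabla f_i(x^t)$ for $i\in J_t$ and leaves the other stored gradients unchanged.

**Assumption 2** *The pairs $(i_t,J_t)$ are independent and identically distributed over $t$. The index $i_t$ is uniform, and $\mathbf P(i\in J_t)=q/l$ for every $i$.*

The joint law of $i_t$ and $J_t$ is otherwise arbitrary. This includes SAGA, q-SAGA and the randomized variant of SVRG. Expectations are over $(i_t,J_t)$, with the data fixed.

**Definition 1 (Global Guarantee)** *SGHT-qM has a global guarantee with inherent error $\mathcal E<\infty$ if there are $K<\infty$ and $\rho<1$ such that*
$$\mathbb E\|x^t-x^*\|^2\le K\rho^t\|x^0-x^*\|^2+\mathcal E\sigma^2\tag{1}$$
*for all $t$, all $k^*$-sparse $x^*$, all $\sigma\ge0$ and all $k$-sparse $x^0$.*

The constants may depend on the data and on every parameter of the algorithm. By restricted strong convexity, a bound of the form of Theorem 3 of Gu et al. (2020) implies (1). For comparison, full-gradient hard thresholding with unit step satisfies the analogous bound with $\mathcal E=O(k\log n/l)$ under Assumption 1 (Blumensath and Davies, 2009; see Section 5.1).

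## 3. Lower Bound for SGHT-qM

**Theorem 2** *Under Assumption 1, with probability at least $1-2/n$ over $(A,\varepsilon)$, the following holds for all $q$, all $\gamma>0$ and all laws satisfying Assumption 2. If SGHT-qM has a global guarantee with inherent error $\mathcal E$, then*
$$c\sqrt{\frac{k^*\log n}{l}}\le\gamma\le C\max\Big\{\frac1{k^*},\sqrt{\frac{q}{lk^*}}\Big\}\qquad\text{and}\qquad \mathcal E\ge c\,\frac{k^*\log n}{l\gamma^2}.\tag{2}$$

**Remark 3** The serial schedule is admissible under every bound on the overlap of iterations. Hence (2) constrains any guarantee for AsySGHT-qM that holds for all admissible schedules. The proof uses only signals that are constant on the first $k^*$ coordinates and zero elsewhere.

**Remark 4** Suppose $v^t$ is averaged over $B\le ck^*$ independent indices. The only change in the proof is that the variance in (7) is divided by $B$. This gives $\gamma\le C\sqrt{B/k^*}$ and $\mathcal E\ge c\,(k^*/B)\,k^*\log n/l$ for every $q$. The error order $k^*\log n/l$ therefore requires batches of size $\Omega(k^*)$.

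## 4. Convergence Analysis of SGHT-qM

**Theorem 5** *Under Assumptions 1 and 2, with probability at least $1-2/n$ over $(A,\varepsilon)$, the following holds. If*
$$C\sqrt{\frac{k\log n}{l}}\le\gamma\le c\max\Big\{\frac1{k\Lambda^3},\sqrt{\frac q{lk}}\Big\},\tag{3}$$
*then for all $k^*$-sparse $x^*$, all $\sigma\ge0$, all $k$-sparse $x^0$ and all $t$,*
$$\mathbb E\|x^t-x^*\|^2\le C\exp\Big(-c\,\gamma^2\min\Big\{\gamma,\frac{q}{l\log l}\Big\}\,t\Big)\|x^0-x^*\|^2+C\,\frac{\sigma^2k\log n}{l\gamma^2}.$$

Both theorems hold on the same event. Comparing the ends of the two windows gives the following.

**Corollary 6** *Suppose also that $k\le2k^*$, and let*
$$l_{\rm eff}=\max\{l/k^2,\ q/k\},\qquad l'_{\rm eff}=\max\{l/(k^2\Lambda^6),\ q/k\}.$$

1. *If some step size gives a global guarantee, then $l_{\rm eff}\ge ck\log n$ and $\mathcal E\ge ck\log n/l_{\rm eff}$.*
2. *If $l'_{\rm eff}\ge Ck\log n$, then some step size gives a global guarantee with $\mathcal E\le Ck\log n/l'_{\rm eff}$.*

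**Remark 7** For $q\ge l/k$ we have $l_{\rm eff}=l'_{\rm eff}$, so the bounds match up to constants. For SAGA, and for SVRG with constant $q$, the required sample size is $k^3\log n$ up to the factor $\Lambda^6$. We do not claim that the geometric rate in Theorem 5 is optimal.

## 5. Proofs to Theorems 2 and 5

We first isolate the properties of the data. We then prove the two halves of the lower bound, and finally the convergence theorem.

### 5.1 Preliminaries

**Lemma 8** *There are absolute constants $C_0$ and $c_1\le1$ such that $\delta:=C_0\sqrt{k\log n/l}\le c_1/8$ and, with probability at least $1-2/n$:*

*(a) Every principal submatrix of $[A,\varepsilon]^\top[A,\varepsilon]/l$ of order at most $6k$ is within $\delta$ of the identity in operator norm.*

*(b) For each of $\bar y=A\mathbf 1_{[k^*]}/\sqrt{k^*}$ and $\bar y=\varepsilon$, at least $2k$ indices $j>k^*$ satisfy $\langle A_j,\bar y\rangle/l\ge4c_1\delta/\sqrt k$.*

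**Proof** An $l\times N$ sign matrix, divided by $\sqrt l$, has restricted isometry constant of order $s$ at most $\delta$ with probability $1-\epsilon$ once $l\ge C\delta^{-2}(s\log(eN/s)+\log(2/\epsilon))$ (Foucart and Rauhut, 2013, Theorem 9.2). Thus (a) fails with probability at most $1/n$.

For (b) we use a classical blocking argument (see Montgomery-Smith, 1990). A weighted sum $X$ of independent signs with variance $V$ has $\mathbb EX^4\le3V^2$. The Paley–Zygmund inequality gives $\mathbf P(X^2\ge V/2)\ge1/12$. So, except with probability $e^{-l/96}$, at least $l/24$ entries of $\bar y$ have square at least $1/2$.

Condition on $\bar y$. From these entries form $m=\lfloor(\log n)/16\rfloor$ disjoint groups, each of size at least $l/(48m)$. For $j>k^*$, each group contributes at least $\sqrt{l/(192m)}$ to $\langle A_j,\bar y\rangle$ with probability at least $1/24$. The remaining entries contribute a nonnegative amount with probability at least $1/2$. Hence $\langle A_j,\bar y\rangle\ge\sqrt{lm/192}$ with probability at least $n^{-1/5}/2$, independently over $j$.

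The expected number of such indices is at least $n^{4/5}/4\ge4k$, and a Chernoff bound gives (b). The inequality $\delta\le c_1/8$ follows by taking $C_*$ large. ∎

From now on the data satisfy Lemma 8. Write $\Sigma=A^\top A/l$, $\|z\|_\Sigma^2=z^\top\Sigma z$, $e^t=x^t-x^*$ and $r_t=\|e^t\|$. Let $\mathbb E_t$ denote conditioning on the draws before time $t$. Let $\phi_i^t$ be the point at which $\alpha_i^t$ was evaluated, and put
$$u_i^t=\langle a_i,x^t-\phi_i^t\rangle,\qquad h_t=\frac1l\sum_i(u_i^t)^2,\qquad U_t=\max_i(u_i^t)^2 .$$
Then $v^t=e^t+\zeta^t$ with $\zeta^t=b^t+\xi^t$, where
$$b^t=(\Sigma-I)e^t-\sigma A^\top\varepsilon/l,\qquad \xi^t=a_{i_t}u^t_{i_t}-A^\top u^t/l .$$
Lemma 8(a) and $|a_{ij}|=1$ give $\mathbb E_t\xi^t=0$ and
$$\|b^t\|_{(3k)}^2\le\delta^2(r_t^2+\sigma^2),\qquad \mathbb E_t(\xi_j^t)^2\le h_t,\qquad \mathbb E_t\|\xi^t\|_\infty^2\le4h_t,\qquad \|\xi^t\|_\infty^2\le4U_t.\tag{4}$$
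In particular, a full-gradient unit step gives $r_{t+1}\le2\|b^t\|_{(2k)}\le2\delta(r_t+\sigma)$. This is the benchmark quoted in Section 2.

We also use the memory recursion of Hofmann et al. (2015). For a point $w$ known at time $s$, let $G_t(w)=\frac1l\sum_i\langle a_i,\phi_i^t-w\rangle^2$. For $t\ge s$,
$$\mathbb E_tG_{t+1}(w)=(1-p)G_t(w)+p\|x^t-w\|_\Sigma^2,\qquad h_t\le2\|x^t-w\|_\Sigma^2+2G_t(w).\tag{5}$$
Taking $w=x^s$ gives
$$\mathbb Eh_t\le2(1-p)^{t-s}\,\mathbb Eh_s+8\max_{s\le t'\le t}\mathbb E\|x^{t'}-x^s\|^2.\tag{6}$$

### 5.2 Lower Bound

**Lemma 9 (Large Steps)** *A global guarantee implies $\gamma\le C\max\{1/k^*,\sqrt{p/k^*}\}$.*

**Proof** Take $\sigma=0$, $S=[k^*]$, $x^*=\beta\mathbf 1_S$ and $x^0=x^*+\mathbf 1_{\{1\}}$. Consider the recursion $e^{t+1}=\mathcal P(e^t-\gamma v^t)$, where $\mathcal P$ keeps $S$ and the $k-k^*$ largest other entries. It does not involve $\beta$. On any finite horizon it has finitely many trajectories, so it agrees with SGHT-qM once $\beta$ is large. By (1), it satisfies $\mathbb Er_t^2\le K\rho^t$ for all $t$. We work with this recursion.

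By (5) with $w=x^*$, the sum $\bar h=\sum_t\mathbb Eh_t$ is finite. It is positive, because $h_1=\|e^1-e^0\|_\Sigma^2$ and $e^1_1=1-\gamma\ne e^0_1$. Put $e^t=e^0$ and $u^t=0$ for $t<0$, and define
$$\Delta(j)^2=\sum_{s\in\mathbb Z}\mathbb E\|e^{s+j}-e^s\|^2 .$$

*Movement over $1/p$ steps is controlled by $\bar h$.* From the definition of $u$,
$$\langle a_i,e^{s+j}-e^s\rangle=u_i^{s+j}-u_i^s+p\sum_{t=s}^{s+j-1}u_i^t+\sum_{t=s}^{s+j-1}\big(\mathbb 1\{i\in J_t\}-p\big)u_i^t .$$
The last sum consists of martingale differences with conditional variances at most $p(u_i^t)^2$. Apply the triangle inequality in the norm $\big(\sum_s\frac1l\sum_i\mathbb E(\cdot)^2\big)^{1/2}$. The right side has norm at most $(2+pj+\sqrt{pj})\sqrt{\bar h}$. Lemma 8(a) then gives
$$\Delta(j)\le5\sqrt{\bar h}\qquad\text{for }j\le1/p.$$

*Sampling noise forces movement.* By Lemma 8(a),
$$\mathbb E_t\|\xi_S^t\|^2=k^*h_t-\|(A^\top u^t/l)_S\|^2\ge(k^*-2)h_t.\tag{7}$$
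Fix an integer $1\le W\le1/p$. The coordinates in $S$ are never thresholded. With sums over $\max(s,0)\le t<s+W$, we therefore have
$$(e^{s+W}-e^s)_S=-\gamma\sum_t(\Sigma e^s)_S-\gamma\sum_t\big(\Sigma(e^t-e^s)\big)_S-\chi_s,\qquad \chi_s=\gamma\sum_t\xi_S^t .$$
The first term on the right is known at time $\max(s,0)$, so it is orthogonal to $\chi_s$ in $L^2$. Hence
$$\|\chi_s\|_{L^2}\le\|e^{s+W}-e^s\|_{L^2}+2\gamma\sum_{j=1}^{W-1}\|e^{s+j}-e^s\|_{L^2}.$$
Every $t\ge0$ lies in exactly $W$ windows. Taking the $\ell_2$ norm over $s$ and using (7) gives
$$\gamma\sqrt{W(k^*-2)\bar h}\le5\big(1+2\gamma(W-1)\big)\sqrt{\bar h}.$$
Choose $W=\min\{\lfloor1/p\rfloor,\lceil1/\gamma\rceil\}$. Then $\gamma(W-1)<1$ and $1/W\le\max\{2p,\gamma\}$. Thus $\gamma^2(k^*-2)\le225\max\{2p,\gamma\}$, which proves the claim. ∎

The next proof uses the coordinate exchange argument of Beck and Eldar (2013), applied to an objective that penalizes the true coordinates.

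**Lemma 10 (Small Steps)** *Let $x^*=\beta\mathbf 1_{[k^*]}$ with $\beta\ge0$, and let $M=(k^*\beta^2+\sigma^2)^{1/2}>0$. Suppose $\sigma=0$ or $\sqrt{k^*}\beta\le c_1\sigma$. Put*
$$\eta=\frac{c_1\delta M}{4\sqrt k}=c_2M\sqrt{\frac{\log n}l},\qquad c_2=\frac{c_1C_0}4 .$$
*If $\gamma\le1/4$ and $8\gamma\beta<\eta$, there is a $k$-sparse $\bar x$ with $\sqrt k\,\eta\le\|\bar x\|\le4\delta M$ from which SGHT-qM never moves.*

**Proof** Let $(S,\bar x)$ minimize $F(x)+4\beta^2|S\cap[k^*]|$ over all $|S|=k$ and all $x$ supported in $S$. Then $\nabla F(\bar x)_S=0$.

Put $g=A^\top y/l$ and $N=|S\cap[k^*]|$. Lemma 8(a) gives $\|g_S\|\le\beta\sqrt N+\delta M$. Comparing with $x=0$ and a set disjoint from $[k^*]$,
$$4\beta^2N\le F(0)-F(\bar x)\le\|g_S\|^2\le2\beta^2N+2\delta^2M^2 .$$
Thus $\beta\sqrt N\le\delta M$, and $\|\bar x\|\le2\|g_S\|\le4\delta M$.

Take $i\in S$ and $j\notin S$, and write $s=\nabla_jF(\bar x)$. Set coordinate $i$ to zero and coordinate $j$ to $-s$. This changes $F$ by
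$$-s^2+\tfrac12(\bar x_i^2+s^2)+\bar x_is\,\Sigma_{ij}\le\bar x_i^2-s^2/4 .$$
The penalty increases by at most $4\beta^2\mathbb 1\{j\le k^*\}$. By optimality,
$$|\nabla_jF(\bar x)|\le2|\bar x_i|+4\beta\,\mathbb 1\{j\le k^*\}.\tag{8}$$

Let $T$ consist of $k$ of the indices in Lemma 8(b) that lie outside $S$. Use the first choice of $\bar y$ if $\sigma=0$, and the second otherwise. In the first case $\|g_T\|\ge4c_1\delta M$. In the second, $\|g_T\|\ge4c_1\delta\sigma-\delta\sqrt{k^*}\beta\ge c_1\delta M$. In both cases,
$$\|\nabla F(\bar x)_T\|\ge c_1\delta M-\delta\|\bar x\|\ge c_1\delta M/2 .$$
Some $j\in T$ therefore has $|\nabla_jF(\bar x)|\ge2\eta$, and (8) gives $|\bar x_i|\ge\eta$ for every $i\in S$. Applying (8) again,
$$\gamma|\nabla_jF(\bar x)|\le|\bar x_i|/2+4\gamma\beta<|\bar x_i|\qquad(i\in S,\ j\notin S).$$
So $\mathcal H_k(\bar x-\gamma\nabla F(\bar x))=\bar x$. If $x^0=\bar x$, induction gives $u^t=0$, $v^t=\nabla F(\bar x)$ and $x^t=\bar x$ for all $t$. ∎

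**Proof of Theorem 2** Lemma 9 gives the upper limit on $\gamma$. Since $k^*\ge C_*$, it also gives $\gamma\le1/4$. We apply Lemma 10 three times.

First take $\sigma=0$ and $\beta=1$. If $8\gamma<c_2\sqrt{k^*\log n/l}$, the algorithm can stay forever at a point with $\|\bar x\|\le\|x^*\|/2$. This contradicts (1), so $\gamma\ge(c_2/8)\sqrt{k^*\log n/l}$.

Next take $\sigma=1$ and $\beta=0$. Starting from $\bar x$ and letting $t\to\infty$ in (1) gives $\sqrt{\mathcal E}\ge c_1\delta/4$.

Finally take $\sigma=1$ and $\beta=\frac{c_1c_2}{16\gamma}\sqrt{\log n/l}$. The lower limit on $\gamma$ gives $\sqrt{k^*}\beta\le c_1/2$, and clearly $8\gamma\beta<\eta$. Since $M\le2$,
$$\sqrt{\mathcal E}\ge\|x^*\|-\|\bar x\|\ge\sqrt{k^*}\beta-8\delta\ge\sqrt{k^*}\beta-(32/c_1)\sqrt{\mathcal E}.$$
Rearranging proves (2). ∎

### 5.3 Convergence: A Potential for Support Changes

By (3), we may assume $\gamma\le1/2$ and $\delta\le c\gamma$ with $c$ as small as needed. Let $\mathcal I^*$ be the support of $x^*$. Let $\mathcal I^{t+1}$ be the set of $k$ indices kept from $z^t$, and let $\mathcal I^0$ be any $k$-set containing the support of $x^0$.

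At step $t$ the indices in $\mathcal N=\mathcal I^{t+1}\setminus\mathcal I^t$ *enter*, and those in $\mathcal O=\mathcal I^t\setminus\mathcal I^{t+1}$ *leave*. These sets have the same size. Every leaving value $|z_j^t|$ is at most every entering value.

**Lemma 11** *Let $P\subset\mathbb R$ have at most three points, and let $w\in P$. Put $d(y)=\mathrm{dist}(y,P)$ and $\psi(y)=2\,|\int_w^yd\,|$. Then $\psi'$ is 2-Lipschitz, $|\psi'|=2d$, and*
$$(y-w)^2/12\le\psi(y)\le(y-w)^2 .$$
*If $y'\in[y,w]$ and $L=|y-y'|$, then $\psi(y)-\psi(y')\ge L(L+d(y))/25$.*

**Proof** We have $\psi'(y)=2\,\mathrm{sign}(y-w)\,d(y)$ and $d(y)\le|y-w|$. On an interval of length $L$, the set where $d<L/12$ has measure at most $L/2$. Hence $2\int d\ge L^2/12$ over that interval. If $y$ is an endpoint, then also $2\int d\ge2L(d(y)-L)$. Now write $L(L+d(y))=2L^2+L(d(y)-L)$. ∎

Let $d_j$ and $\psi_j$ be these functions for $P=\{0,x_j^*\}$ and $w=x_j^*$. Our potential is $\Phi(x)=\sum_j\psi_j(x_j)$, which is within a factor 12 of $\|x-x^*\|^2$. Differentiation verifies the identity
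$$\psi_j(y)-\psi_j(0)=-y^2+2\,\mathrm{dist}\big(y,[0,x_j^*/2]\big)^2.\tag{9}$$
The concave term in (9) is the quantity that hard thresholding optimizes. Define
$$D_t=\sum_{j\in\mathcal I^t}\gamma|e_j^t|\big(\gamma|e_j^t|+d_j(x_j^t)\big),\qquad R_t=\gamma\delta^2(r_t^2+\sigma^2)+\gamma^2kh_t .$$
By (4), $\gamma\|b^t\|_{(3k)}^2+\gamma^2\mathbb E_t\|\zeta^t\|_{(3k)}^2\le CR_t$.

An entering index satisfies $z_j^t=\gamma(x_j^*-\zeta_j^t)=-\frac\gamma{1-\gamma}(e_j^{t+1}+\zeta_j^t)$. Therefore
$$\|z^t_{\mathcal N}\|^2\le8D_{t+1}+8\gamma^2\|\zeta^t\|_{(3k)}^2.\tag{10}$$

**Lemma 12** *For $s\le T$, let $Q=\mathbb Er_s^2+\gamma^2k\sum_{t=s}^{T-1}\mathbb Eh_t+(T-s)\gamma\delta^2\sigma^2$. Then*
$$\mathbb Er_T^2+\sum_{t=s}^T\mathbb ED_t+\sum_{t=s}^{T-1}\mathbb E(\gamma^3r_t^2+R_t)\le CQ.\tag{11}$$

**Proof** We omit the superscript $t$.

*Gradient step.* Let $\bar z=x-\gamma e$. Lemma 11 gives $\Phi(\bar z_{\mathcal I^t})\le\Phi(x)-D_t/25$. Since $d_j(\bar z_j)\le\min\{|e_j|,\,d_j(x_j)+\gamma|e_j|\}$, we have $\gamma\sum_{j\in\mathcal I^t}d_j(\bar z_j)^2\le D_t$. Expand $\psi_j$ at $\bar z_j$ and use $\mathbb E_t\xi=0$:
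$$\mathbb E_t\Phi(z_{\mathcal I^t})\le\Phi(\bar z_{\mathcal I^t})+2\gamma\sum_{j\in\mathcal I^t}d_j(\bar z_j)|b_j|+\gamma^2\mathbb E_t\|\zeta_{\mathcal I^t}\|^2\le\Phi(x)-D_t/50+CR_t .$$

*Support change.* For $j\in\mathcal N$ we have $z_j=\gamma x_j^*-\gamma\zeta_j$ and $\gamma x_j^*\in[0,x_j^*/2]$. By (9),
$$\Phi(x^{t+1})-\Phi(z_{\mathcal I^t})\le\|z_{\mathcal O}\|^2-\|z_{\mathcal N}\|^2+2\gamma^2\|\zeta_{\mathcal N}\|^2\le2\gamma^2\|\zeta_{\mathcal N}\|^2 .$$
Together these give
$$\mathbb E_t\Phi(x^{t+1})\le\Phi(x^t)-D_t/50+CR_t.\tag{12}$$

*Error bound.* We have $|\mathcal I^*|\le k$, and $d_j(y)=|y|$ for $j\notin\mathcal I^*$. Hence
$$\|z_{\mathcal I^*\setminus\mathcal I^{t+1}}\|^2\le\|z_{\mathcal I^{t+1}\setminus\mathcal I^*}\|^2\le D_{t+1}/\gamma .$$
Each $j\in\mathcal I^*\setminus\mathcal I^t$ lies in $\mathcal N$ or in $\mathcal I^*\setminus\mathcal I^{t+1}$, and it satisfies $\gamma|e_j|\le|z_j|+\gamma|\zeta_j|$. Also $\gamma^2\|e_{\mathcal I^t}\|^2\le D_t$. Using (10), we obtain
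$$\gamma^3r_t^2\le C\,\mathbb E_t(D_t+D_{t+1}+R_t).\tag{13}$$

Sum (12) and (13), and use $D_T\le2\gamma r_T^2$. The left side of (11) is then at most $C(\mathbb Er_s^2+\sum_t\mathbb ER_t)$. The part $\gamma\delta^2r_t^2$ of $R_t$ is absorbed on the left because $\delta\le c\gamma$. ∎

The next lemma is a standard way to turn summed bounds into geometric decay.

**Lemma 13** *Let $V_t\ge0$, $0<\kappa\le1$, $\varphi\ge0$, and let $C_1\ge1$ be an absolute constant. Suppose that $V_T+\kappa\sum_{t=s}^{T-1}V_t\le C_1(V_s+(T-s)\varphi)$ for all $s\le T$. Then $V_t\le Ce^{-c\kappa t}V_0+C\varphi/\kappa$.*

**Proof** Let $L=\lceil2C_1^2/\kappa\rceil$. Some $t\in[s,s+L)$ has $V_t\le C_1(V_s/L+\varphi)/\kappa$. Applying the hypothesis from that $t$ gives $V_{s+L}\le V_s/2+C\varphi/\kappa$. Iterate this, and apply the hypothesis once more for the last incomplete period. ∎

It remains to bound $\sum_t\mathbb Eh_t$. By (3), one of two cases holds:

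- *Frequent refreshes:* $\gamma^2k\le cp$.
- *Rare refreshes:* $p\le\gamma\le c/(k\Lambda^3)$.

Indeed, $\gamma\le c/k$ and $p>\gamma$ together imply the first case.

### 5.4 Convergence with Frequent Refreshes

**Proof of Theorem 5 when $\gamma^2k\le cp$** Split $[s,T]$ into blocks $[t_m,t_{m+1}]$ of length $\lceil2/p\rceil$, the last one possibly shorter. Let $Y_m$ be the maximum of $\mathbb E\|x^t-x^{t_m}\|^2$ over block $m$.

Fix a block and put $w=x^{t_m}$. Let $\Gamma_j$ be the function of Lemma 11 for $P=\{0,x_j^*,w_j\}$ and base point $w_j$. Put $\Gamma(x)=\sum_j\Gamma_j(x_j)$. Then
$$\Gamma(w)=0,\qquad \Gamma(x)\ge\|x-w\|^2/12,\qquad |\Gamma_j'|\le2d_j,\qquad |\Gamma_j(y)-\Gamma_j(0)|\le y^2 .$$
A second-order expansion gives $\mathbb E_t\Gamma(z^t_{\mathcal I^t})\le\Gamma(x^t)+C(D_t+R_t)$. The support change adds at most $2\|z^t_{\mathcal N}\|^2$, which (10) bounds. Summing over the block gives
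$$Y_m\le C\sum_{t=t_m}^{t_{m+1}-1}\mathbb E(D_t+D_{t+1}+R_t).$$
Lemma 12 now yields $\sum_mY_m\le CQ$.

By (6), a full block satisfies $\mathbb Eh_{t_{m+1}}\le\frac12\mathbb Eh_{t_m}+8Y_m$. Inside any block, $\mathbb Eh_t\le2\mathbb Eh_{t_m}+8Y_m$. Therefore
$$\mathbb Eh_T+p\sum_{t=s}^{T-1}\mathbb Eh_t\le C(\mathbb Eh_s+Q).\tag{14}$$
Let $V_t=\mathbb E(r_t^2+h_t)$. Insert (14) into the definition of $Q$. Since $\gamma^2k/p$ is small, we get $Q\le C(V_s+(T-s)\gamma\delta^2\sigma^2)$.

Now (11), (14) and $\gamma^3\le\gamma^2k$ give the hypothesis of Lemma 13, with $\kappa=\gamma^3$ and $\varphi=\gamma\delta^2\sigma^2$. Since $h_0=0$, the theorem follows in this case. ∎

### 5.5 Convergence with Rare Refreshes

Now $p\le\gamma\le c/(k\Lambda^3)$. Over $1/p$ steps the noise terms in (12) can add up to too much. We instead use the fact that each coordinate forgets old noise.

Let $W=\lceil2(\log l)/p\rceil$ and $t_m=mW$. Then
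$$\gamma W\ge2,\qquad (1-p)^W\le l^{-2},\qquad pW\le3\log l,\qquad \log(nW)\le C\Lambda .$$
For block $m$, define
$$o_m=\max_{t_m\le t\le t_{m+1}}\|x^t-x^{t_m}\|,\qquad \nu_m=\max_j\ \max_{t_m\le s<t\le t_{m+1}}\Big|\gamma\sum_{t'=s}^{t-1}(1-\gamma)^{t-1-t'}\xi_j^{t'}\Big| .$$

**Lemma 14** *On every trajectory, for $m_0<m_1$ and with sums over $m_0\le m<m_1$,*
$$r_{t_{m_1}}^2+\sum_mo_m^2\le C\Big(r_{t_{m_0}}^2+\sum_m\big(\delta^2(r_{t_m}^2+\sigma^2)+k\nu_m^2\big)\Big).$$

**Proof** Let $\theta_m$ be the largest entering value $|z_j^t|$ at the steps $t_m\le t<t_{m+1}$, or zero if nothing enters. Let $\lambda_m$ be the maximum of $\gamma\|\zeta^t\|_\infty$ over those steps. Put
$$\omega_j=|b_j^{t_m}|+\delta o_m+\nu_m+\theta_m,\qquad \Omega_m=\delta^2(r_{t_m}^2+\sigma^2)+k\delta^2o_m^2+k\nu_m^2 .$$
Within the block, $\|b^t-b^{t_m}\|_\infty\le\delta o_m$. By (4) and $k\gamma^2\le1$,
$$\|\omega\|_{(3k)}^2\le C(\Omega_m+k\theta_m^2),\qquad k\lambda_m^2\le C\Omega_m.\tag{15}$$

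*Step 1: coordinates move almost monotonically.* We claim that for $s\le t$ in the block,
$$\mathrm{dist}\big(x_j^t,[x_j^s,x_j^*]\big)\le2\omega_j.\tag{16}$$
As long as $j$ is kept, $e_j^t$ differs from $(1-\gamma)^{t-s}e_j^s$ by at most $\omega_j-\theta_m$. This proves (16) if $j$ is kept throughout $(s,t]$.

Otherwise, consider the first time in $(s,t]$ at which $j$ is not kept. Either $x_j^s=0$, or $j$ has just left with a value of magnitude at most $\theta_m$. In both cases $0$ is within $\omega_j$ of $[x_j^s,x_j^*]$, and so is all of $[0,x_j^*]$. Restarting from the last time at which $j$ is not kept shows that $x_j^t$ is within $\omega_j$ of $[0,x_j^*]$. This proves (16).

*Step 2: movement decreases $\Phi$.* Write $w=x^{t_m}$, $w'=x^{t_{m+1}}$ and $o_{m,j}=\max_t|x_j^t-w_j|$. Let $y_j$ be the point of $[w_j,x_j^*]$ nearest to $w_j'$, and let $L=|y_j-w_j|$. Applying (16) to the pairs $(t_m,t)$ and $(t,t_{m+1})$ gives
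$$o_{m,j}\le|w_j'-w_j|+6\omega_j\le L+8\omega_j .$$

We also have $d_j(w_j)\le2o_{m,j}+2\omega_j$. Indeed, if $j$ is not kept at some time in the block, then $|w_j|\le o_{m,j}$. Otherwise $|w_j'-x_j^*|\le\frac12|w_j-x_j^*|+\omega_j$, because $\gamma W\ge2$.

It follows that $d_j(y_j)\le C(L+\omega_j)$. Lemma 11 and $|w_j'-y_j|\le2\omega_j$ then give
$$\psi_j(w_j')\le\psi_j(w_j)-L^2/25+C\omega_j(L+\omega_j)\le\psi_j(w_j)-c\,o_{m,j}^2+C\omega_j^2 .$$
Sum this over $\mathcal I^*\cup\mathcal I^{t_m}\cup\mathcal I^{t_{m+1}}$. The other coordinates contribute nothing to $\Phi(w)$ or $\Phi(w')$. At any time at most $k$ of them are nonzero, and by (16) each has magnitude at most $2\omega_j$. Thus (15) gives
$$\Phi(x^{t_{m+1}})+c\,o_m^2\le\Phi(x^{t_m})+C(\Omega_m+k\theta_m^2).\tag{17}$$

*Step 3: entering values are small.* Let $m<m_1-1$ and $\lambda=\lambda_m+\lambda_{m+1}$. Suppose $j$ enters with value $\theta_m$, and assume $x_j^*\ge0$ by symmetry. If $\gamma x_j^*\le10\lambda$, then $\theta_m\le11\lambda$.

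Otherwise the entering value is positive, and $\theta_m\le1.1\gamma x_j^*$. While $x_j^t\le x_j^*/2$, each later step in blocks $m$ and $m+1$ has $z_j^t\ge x_j^t+0.4\gamma x_j^*$. Within $W$ further steps, one of two things therefore happens.

- The coordinate exceeds $x_j^*/2$. Then $x_j^*\le4o_m+2o_{m+1}$.
- The coordinate leaves with a value of at least $\frac43\theta_m$. Another coordinate then enters with a value at least as large, necessarily in block $m+1$.

In all cases,
$$\theta_m\le\tfrac34\theta_{m+1}+C\gamma(o_m+o_{m+1})+C(\lambda_m+\lambda_{m+1}).$$
For the last block $m=m_1-1$, an entering coordinate was zero just before it entered. This gives $\theta_m\le\gamma(r_{t_{m_1}}+2o_m)+\lambda_m$. The triangle inequality in $\ell_2$ and (15) now yield
$$k\sum_m\theta_m^2\le Ck\gamma^2\Big(r_{t_{m_1}}^2+\sum_mo_m^2\Big)+C\sum_m\Omega_m .$$
Sum (17) and insert this bound. The terms with factors $k\gamma^2$ and $k\delta^2$ are absorbed on the left, which proves the lemma. ∎

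**Lemma 15** *Let $\mu_m=\mathbb E(h_{t_m}+U_{t_m}/k)$. Then*
$$\mu_{m+1}\le\tfrac12\mu_m+C\,\mathbb Eo_m^2,\qquad \mathbb E\nu_m^2\le C\gamma\Lambda^3(\mu_m+\mathbb Eo_m^2).$$

**Proof** Let $t$ lie in block $m$. If entry $i$ has been refreshed since $t_m$, then $|u_i^t|\le2\sqrt{2k}\,o_m$. Otherwise $|u_i^t|\le|u_i^{t_m}|+\sqrt{2k}\,o_m$. It follows that
$$\max_tU_t\le2U_{t_m}+Cko_m^2,\qquad \mathbb EU_{t_{m+1}}\le Ck\,\mathbb Eo_m^2+2l(1-p)^W\mathbb Eh_{t_m}.$$
Together with (6), this proves the first claim.

Next, with $w=x^{t_m}$,
$$G_t(w)\le h_{t_m}+\frac1l\sum_{t'=t_m}^{t_{m+1}-1}\ \sum_{i\in J_{t'}}\langle a_i,x^{t'}-w\rangle^2 .$$
The double sum, with its factor $1/l$, has expectation at most $2pW\,\mathbb Eo_m^2$. Let $Z_t>0$ be given by $Z_t^2=\epsilon+\max_{t_m\le t'\le t}(\gamma h_{t'}+4\gamma^2U_{t'})$, where $\epsilon>0$. By (5) and $\gamma k\le1$,
$$\mathbb EZ_{t_{m+1}}^2\le\epsilon+C\gamma\Lambda(\mu_m+\mathbb Eo_m^2).\tag{18}$$

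We now use an exponential moment argument in the style of Freedman (1975), with the random scale $Z_t$. Define $X^{t_m}=0$ and $X^{t+1}=(1-\gamma)X^t+\gamma\xi^t$. Then $\nu_m\le2\max_t\|X^t\|_\infty$.

By (4), $\gamma|\xi_j^t|\le Z_t$ and $\gamma^2\mathbb E_t(\xi_j^t)^2\le\gamma Z_t^2$. Hence $\mathbb E_t\exp(\pm\gamma\xi_j^t/Z_t)\le1+\gamma$. Log-convexity of $\cosh$ and the weighted AM–GM inequality give
$$\mathbb E_t\cosh(X_j^{t+1}/Z_t)\le e^\gamma\cosh(X_j^t/Z_t)^{1-\gamma}\le(1-\gamma)\cosh(X_j^t/Z_t)+\gamma e .$$
Put $\Xi_j^t=Z_t^2\big(\cosh(X_j^t/Z_t)-1\big)$. This expression is nonincreasing in $Z_t$, and $Z_{t+1}\ge Z_t$. Therefore $\mathbb E_t\Xi_j^{t+1}\le(1-\gamma)\Xi_j^t+2\gamma Z_t^2$, and so $\mathbb E\Xi_j^t\le2\,\mathbb EZ_{t_{m+1}}^2$.

Choose $\ell>0$ with $\cosh\ell-1=nW$, so that $\ell\le C\Lambda$. Since $(\cosh s-1)/s^2$ increases with $|s|$,
$$(X_j^t)^2\le\ell^2\big(Z_t^2+\Xi_j^t/(nW)\big).$$
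Bound the maximum of $\Xi_j^t$ over the $nW$ pairs $(j,t)$ by their sum. This gives $\mathbb E\nu_m^2\le12\ell^2\,\mathbb EZ_{t_{m+1}}^2$. Apply (18) and let $\epsilon\to0$. ∎

**Proof of Theorem 5 when $p\le\gamma\le c/(k\Lambda^3)$** Let $V_m=\mathbb Er_{t_m}^2+\mu_m$ and $\mathcal S=\sum_m(\mu_m+\mathbb Eo_m^2)$, with sums over $m_0\le m<m_1$. Combine Lemmas 14 and 15, and absorb the term $k\gamma\Lambda^3\mathcal S$. This gives
$$V_{m_1}+\mathcal S\le C\Big(V_{m_0}+\delta^2\sum_m(V_m+\sigma^2)\Big).\tag{19}$$

Inside block $m$ we have $r_{t_m}^2\le2r_t^2+2o_m^2$, and (6) gives $\mathbb Eh_t\le C(\mu_m+\mathbb Eo_m^2)$. Apply Lemma 12 on $[t_{m_0},t_{m_1}]$, use $\gamma k\le1$, and divide by $\gamma W\ge1$:
$$\gamma^2\sum_mV_m\le C\big(V_{m_0}+\mathcal S+(m_1-m_0)\delta^2\sigma^2\big).\tag{20}$$
Since $\delta\le c\gamma$, inequalities (19) and (20) give
$$V_{m_1}+\mathcal S+\gamma^2\sum_mV_m\le C\big(V_{m_0}+(m_1-m_0)\delta^2\sigma^2\big).$$
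Lemma 13 yields $V_m\le Ce^{-c\gamma^2m}r_0^2+C\delta^2\sigma^2/\gamma^2$.

For $t$ in block $m$, the last display with $m_0=m$ and $m_1=m+1$ gives
$$\mathbb Er_t^2\le2V_m+2\,\mathbb Eo_m^2\le C(V_m+\delta^2\sigma^2).$$
Since $W\le3(\log l)/p$, this completes the proof. ∎

## 6. Conclusion

With one sample per iteration, variance-reduced hard thresholding needs a small step for stability and a large step to leave wrong supports. On random sign designs with $k\asymp k^*$, these requirements are compatible only if $l\gtrsim k^3\log n$ or $q\gtrsim k^2\log n$. They also determine the inherent error. The serial algorithm meets both limits up to constants for $q\ge l/k$, and up to $\log^6(nl)$ otherwise.

We have not settled whether that logarithmic factor is needed, or whether the upper bound survives asynchronous reads. Our lower bound concerns constant steps and guarantees from every initial point. A specific initialization or a varying step size may avoid it.
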